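# Strange attractors and infinitely many stable cycles in 2 × 2 games

Claude

*Autonomous unpublished manuscript*

## Abstract

What do players learn when their best responses form a cycle? Simulations of Experience-Weighted Attraction (EWA) learning in 2 × 2 games show limit cycles for some parameters and chaos for others. We prove that, when memory is long, these behaviours cannot be separated into regions of the parameter space. We consider deterministic EWA with forgone payoffs fully weighted and experience discounted (κ > 0). This includes multiplicative weights with memory loss α.

Fix any 2 × 2 game with a strict cycle of best responses, such as Matching Pennies, and any intensity of choice. There is α₀ > 0 such that: (i) every subinterval of (0, α₀) contains a positive-measure set of α with a strange attractor, so that a positive area of initial conditions has a positive Lyapunov exponent; (ii) for a residual set of α in (0, α₀), infinitely many stable cycles coexist; (iii) for every α in (0, α₀), the number of stable cycles is at least of order α^(−1/2). In every other 2 × 2 game without payoff ties, if α is small, almost every trajectory converges to a fixed point near a strict Nash equilibrium.

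The proof shows that the timing of the players' switches follows an explicit area-preserving map, and that this map has a generic homoclinic tangency whatever the payoffs. It uses no numerical computation.

**Key Words:** EWA Learning, Multiplicative Weights, Strange Attractors, Newhouse Phenomenon.

**JEL Class.:** C62, C73, D83.

## 1 Introduction

If learning does not converge, what does it do instead? Pangallo, Sanders, Galla and Farmer (2017) studied this question for EWA learning (Camerer and Ho, 1999) in 2 × 2 games, and proposed a taxonomy. Dominance-solvable and coordination games lead to fixed points. Games with a cycle of best responses, which they call *discoordination games*, can lead to limit cycles or to chaos. This last part of the taxonomy rests on simulations, in which chaos appears mainly for large payoffs and an off-centre equilibrium.

Three questions remain. Is there a chaotic attractor, reached from a non-negligible set of initial conditions? Which games have one? And where is the boundary between cycles and chaos?

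We answer them for long memory. Strange attractors occur in every discoordination game, at every intensity of choice, and in no other game without ties. There is no boundary: chaotic parameters have positive measure in every interval of sufficiently small memory loss, and each such interval also contains parameters with infinitely many stable cycles. Table 1 summarizes the result.

| Type of game | Pure equilibria | Learning with small memory loss α |
|---|---|---|
| Dominance-solvable | One | Every trajectory converges to one fixed point |
| (Anti)coordination | Two | Almost every trajectory converges to one of two fixed points |
| Discoordination | None | Strange attractors for a positive measure of α in every interval; infinitely many stable cycles for residual α |

*Table 1: Deterministic EWA with κ > 0, in games without ties.*

The phenomenon is caused by discrete updating. The continuous-time approximation of the same dynamics contracts area in the plane, and in discoordination games it converges to its unique rest point. At any fixed step size, however small, this prediction fails once memory is long enough.

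**Related literature** Sato, Akiyama and Farmer (2002) and Galla and Farmer (2013) found chaotic learning numerically in larger games. The rigorous results are of several kinds.

- Palaiopanos et al. (2017) and Chotibut et al. (2020) prove Li–Yorke chaos for multiplicative weights in congestion games, and Bielawski et al. (2026) study its natural invariant measures. These results concern one-dimensional maps, in which all players use the same mixed strategy and the step size is large.
- Cheung and Piliouras (2019) prove that, without memory loss, volume expands in the space of cumulative payoffs of zero-sum games. This does not give an attractor or a positive Lyapunov exponent.
- Van Strien and Sparrow (2011) find chaotic orbits of fictitious play in 3 × 3 games. Andrade et al. (2021) construct games in which the replicator dynamics approximates a prescribed system.

We know of no earlier proof of a strange attractor, or of infinitely many coexisting attractors, for EWA or multiplicative weights in a two-player zero-sum game.

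The passage from homoclinic tangencies to attractors is due to Newhouse (1979), Mora and Viana (1993) and Wang and Young (2001). Brock and Hommes (1997) used this route in a market model. It normally yields small parameter windows near a tangency. We cover a whole interval (0, α₀) by combining a scaling limit with the area-preserving theory of Duarte (2000, 2008). That theory has been applied to the standard map (Gorodetski, 2012) and to celestial mechanics (Garrido et al., 2024). Our limit map is analogous to the separatrix map of Zaslavsky and Filonenko (1968), and following trajectories by quarter turns is an idea of Bailey and Piliouras (2019).

**Organization of the paper** Section 2 defines the games and the learning model. Section 3 states the results. Section 4 gives the two propositions behind them and the published theorems that we use. Section 5 concludes. The proofs are in the appendices.

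## 2 Classes of games and the learning model

Let $p$ and $q$ be the probabilities with which Row and Column play strategy 1. Write the expected payoff advantage of strategy 1 over strategy 2 as $2A(2q-1)+2B$ for Row, and as $2C(2p-1)+2D$ for Column. These are the parameters of Pangallo et al. (2017). We assume that there are no ties: $|A|\ne|B|$ and $|C|\ne|D|$.

The game is *dominance-solvable* if $|B|>|A|$ or $|D|>|C|$. Otherwise it is an *(anti)coordination game* if $AC>0$, and a *discoordination game* if $AC<0$. Discoordination games are exactly those with a cycle of best responses. They include every zero-sum 2 × 2 game without a pure equilibrium.

Put $\sigma(z)=(1+\tanh z)/2$, $p=\sigma(x)$ and $q=\sigma(y)$. Deterministic EWA, with forgone payoffs fully weighted and experience at its steady state, is the map

$$F_\alpha(x,y)=\big((1-\alpha)x+\tilde\beta(A\tanh y+B),\ (1-\alpha)y+\tilde\beta(C\tanh x+D)\big), \tag{1}$$

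where $\tilde\beta=\beta(\kappa+\alpha(1-\kappa))$. Here $\alpha\in(0,1)$ is the memory loss, $\beta>0$ is the intensity of choice, and $\kappa\in(0,1]$ discounts experience. The case $\kappa=1$ is multiplicative weights with memory loss. We have

$$\det DF_\alpha=(1-\alpha)^2-\tilde\beta^2AC\,\mathrm{sech}^2x\,\mathrm{sech}^2y. \tag{2}$$

If $AC<0$, the map is a proper local diffeomorphism, hence a diffeomorphism of the plane.

A *stable cycle* is a hyperbolic attracting periodic orbit. A *strange attractor* is a compact attracting set carrying an ergodic Sinai–Ruelle–Bowen (SRB) measure with one positive and one negative Lyapunov exponent. For a set of initial conditions of positive area, time averages are then given by this measure and the largest Lyapunov exponent is positive (see Young, 2002).

At a tangency between the stable and unstable manifolds of a saddle, consider the signed distance between the two curves. The *order* of the tangency is the order of its zero, and the *speed* is its derivative with respect to the parameter. A *generic tangency* has order two and non-zero speed.

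## 3 Taxonomy of long-memory learning

**Theorem 1.** *Fix a discoordination game, $\beta>0$ and $\kappa\in(0,1]$. There are $\alpha_0>0$ and $c>0$ such that:*

*(i) every open subinterval of $(0,\alpha_0)$ contains a set of $\alpha$ of positive Lebesgue measure for which $F_\alpha$ has a strange attractor;*

*(ii) for a residual set of $\alpha\in(0,\alpha_0)$, $F_\alpha$ has infinitely many stable cycles;*

*(iii) for every $\alpha\in(0,\alpha_0)$, $F_\alpha$ has at least $c\,\alpha^{-1/2}$ stable cycles.*

**Theorem 2.** *Fix a dominance-solvable or (anti)coordination game without ties, $\beta>0$ and $\kappa\in(0,1]$. For all small $\alpha$, each pure Nash equilibrium has an attracting fixed point whose mixed strategies tend to it as $\alpha\to0$. These fixed points attract every initial condition in the dominance-solvable case, and all but a set of zero area in the (anti)coordination case.*

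The proofs are in Appendices C and D. Together, the theorems say that a game without ties has strange attractors for arbitrarily small $\alpha$ if and only if its best responses form a cycle. In that case no subinterval of $(0,\alpha_0)$ is free of chaos, and none has a bounded number of attractors.

## 4 The origin of the complex dynamics

### 4.1 The timing of the switches

Consider a discoordination game. Relabelling Row's strategies if necessary, assume $A>0>C$. Define four positive numbers, indexed modulo 4:

$$v_0=\beta\kappa(D-C),\quad v_1=\beta\kappa(A+B),\quad v_2=-\beta\kappa(C+D),\quad v_3=\beta\kappa(A-B).$$

Far from the origin, the players take turns to switch strategy, and the $j$th switch happens at speed $v_j$. Its effect on the opponent depends on its timing $\theta_j$ relative to the discrete rounds. On a turn of amplitude $E$, discrete updating adds an amount of order one to the amplitude, and memory loss removes an amount of order $\mu=\alpha E^2$.

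Define

$$S_j(\theta)=\sum_{s\in\mathbb Z}\big[\mathbf 1_{s\ge0}-\sigma(v_j(s-\theta))\big],\qquad w_j=\frac1{2v_{j-1}v_j^2v_{j+1}},$$

and consider the recurrence

$$\frac{v_{j+1}\theta_{j+1}+v_{j-1}\theta_{j-1}}{v_{j+1}+v_{j-1}}=S_j(\theta_j)-\mu w_j. \tag{3}$$

Let $G_\mu(\theta_0,\theta_1)=(\theta_4,\theta_5)$. Step $j$ has Jacobian determinant $v_{j-1}/v_{j+1}$, so $G_\mu$ is an analytic area-preserving diffeomorphism of $\mathbb R^2$.

Call $E$ *$\eta$-admissible* if each $E/(v_jv_{j+1})$ is within $\eta$ of an integer $n_j$.

**Proposition 1.** *Let $E$ be $\eta$-admissible, $n=n_0+n_1+n_2+n_3$ and $\alpha=\mu/E^2$. There are analytic charts $\Psi$, depending on $E$ and $\mu$, such that*

$$\Psi^{-1}\circ F_\alpha^{\,n}\circ\Psi\to G_\mu\qquad\text{as }E\to\infty,\ \eta\to0.$$

*The convergence holds with all derivatives in $(\theta_0,\theta_1,\mu)$, on compact subsets of $\mathbb R^2\times(0,\infty)$. During these $n$ rounds $\max(|x|,|y|)\ge cE$ for a constant $c>0$, and the largest value of $x$ is $E/v_2+O(1)$.*

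The proof is in Appendix A. For a single small $\alpha$, different amplitudes $E$ realize different values of $\mu$. Thus a robust property of $G_\mu$ on one interval of $\mu$ will hold for EWA at all small $\alpha$.

### 4.2 The limit map has a generic tangency

**Proposition 2.** *For all positive $v_0,\dots,v_3$, there is an open interval $J\subset(0,\infty)$ on which $G_\mu$ has two continuous branches of fixed points. One has non-real eigenvalues. The other is a saddle with positive eigenvalues, which has a generic tangency at some $\mu\in J$.*

The proof is in Appendix B. The map $G_\mu$ need not be close to an integrable one, and we never compute the splitting of its separatrices. We use the complex poles of the logit function to show that the splitting is not zero, and then show that a generic tangency cannot be avoided.

### 4.3 From tangencies to attractors

Besides classical results, we use the following three. Let $H_a(x,y)=(y,\,a-x-y^2)$ be the area-preserving Hénon family.

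**(R1) Rescaling** (Mora and Romero, 1997; see also Gorodetski, 2012). Suppose that a smooth area-preserving family has a generic tangency. After changes of coordinates and of the parameter near the tangency, suitable iterates converge to $H_a$ on compact sets, with all derivatives in $(x,y,a)$.

**(R2) Thick horseshoes** (the construction of Duarte, 2000, 2008). For some $a_0$, the saddle fixed point $P$ of $H_{a_0}$ belongs to a two-branch horseshoe, whose branches are iterates of $H_{a_0}$, with two properties.

- Its stable and unstable Cantor sets have $P$ as left endpoint, and their left and right thicknesses satisfy
$$\tau_L(K^s)\tau_R(K^u)>1,\qquad \tau_R(K^s)\tau_L(K^u)>1. \tag{4}$$
- $P$ has a generic tangency at $a_0$ that is *positive*: the stable and unstable leaves of the horseshoe accumulate on it from the same side.

These thicknesses vary continuously under $C^2$ perturbations of the horseshoe, which need not preserve area. Two Cantor sets satisfying (4) intersect unless one lies in a complementary interval of the other (Moreira, 1996; Duarte, 2000).

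**(R3) Attractors.** Suppose that a smooth family of surface diffeomorphisms has a generic tangency of a saddle with eigenvalues $|\lambda_s\lambda_u|<1$. Suppose also that the eigenvalues satisfy the finitely many non-resonance conditions needed for Sternberg linearization. Then every neighbourhood of the tangency parameter contains:

- parameters with stable cycles of arbitrarily large period (Newhouse, 1979; Palis and Takens, 1993, Chapter 3);
- a positive-measure set of parameters with a strange attractor (Mora and Viana, 1993; Wang and Young, 2001, for the SRB measure).

## 5 Conclusion

For long memory, the best-response structure of a 2 × 2 game decides whether deterministic EWA learning is simple. Without a cycle, almost every trajectory converges. With a cycle, the payoffs and the intensity of choice do not affect the qualitative outcome: there are always many attractors, and chaotic ones occur in every range of small memory loss. Even exact knowledge of the parameters does not determine long-run play, which depends on the initial condition.

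We have no explicit value for $\alpha_0$, and no lower bound on the measure of the chaotic parameters or on the area of the basins. These may be very small when $\beta$ is small. The results do not cover $\kappa=0$, or learning from sampled moves. It remains open whether a typical initial condition is chaotic for a positive proportion of small $\alpha$.

## 6 Bibliography

Andrade, G. P., Frongillo, R., and Piliouras, G. (2021) "Learning in matrix games can be arbitrarily complex," *COLT*.

Bailey, J. P. and Piliouras, G. (2019) "Fast and furious learning in zero-sum games," *NeurIPS*.

Bielawski, J., Chotibut, T., Falniowski, F., Misiurewicz, M., and Piliouras, G. (2026) "Natural invariant measures for chaotic game dynamics," arXiv:2607.21805.

Brock, W. A. and Hommes, C. H. (1997) "A rational route to randomness," *Econometrica*, Vol. 65.

Camerer, C. and Ho, T. (1999) "Experience-weighted attraction learning in normal form games," *Econometrica*, Vol. 67.

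Cheung, Y. K. and Piliouras, G. (2019) "Vortices instead of equilibria in minmax optimization," *COLT*.

Chotibut, T., Falniowski, F., Misiurewicz, M., and Piliouras, G. (2020) "The route to chaos in routing games," *NeurIPS*.

Churchill, R. C. and Rod, D. L. (1980) "Pathology in dynamical systems III," *J. Differential Equations*, Vol. 37.

Duarte, P. (2000) "Persistent homoclinic tangencies for conservative maps near the identity," *Ergodic Theory Dynam. Systems*, Vol. 20.

Duarte, P. (2008) "Elliptic isles in families of area-preserving maps," *Ergodic Theory Dynam. Systems*, Vol. 28.

Fontich, E. and Simó, C. (1990) "Invariant manifolds for near identity differentiable maps and splitting of separatrices," *Ergodic Theory Dynam. Systems*, Vol. 10.

Galla, T. and Farmer, J. D. (2013) "Complex dynamics in learning complicated games," *PNAS*, Vol. 110.

Garrido, M., Martín, P., and Paradela, J. (2024) "Parabolic saddles and Newhouse domains in celestial mechanics," arXiv:2411.02761.

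Gorodetski, A. (2012) "On stochastic sea of the standard map," *Comm. Math. Phys.*, Vol. 309.

Mora, L. and Romero, N. (1997) "Persistence of homoclinic tangencies for area-preserving maps," *Ann. Fac. Sci. Toulouse*, Vol. 6.

Mora, L. and Viana, M. (1993) "Abundance of strange attractors," *Acta Math.*, Vol. 171.

Moreira, C. G. (1996) "Stable intersections of Cantor sets and homoclinic bifurcations," *Ann. Inst. H. Poincaré C*, Vol. 13.

Moser, J. (1956) "The analytic invariants of an area-preserving mapping near a hyperbolic fixed point," *Comm. Pure Appl. Math.*, Vol. 9.

Newhouse, S. (1979) "The abundance of wild hyperbolic sets and non-smooth stable sets for diffeomorphisms," *Publ. Math. IHÉS*, Vol. 50.

Palaiopanos, G., Panageas, I., and Piliouras, G. (2017) "Multiplicative weights update with constant step-size in congestion games," *NeurIPS*.

Palis, J. and Takens, F. (1993) *Hyperbolicity and Sensitive Chaotic Dynamics at Homoclinic Bifurcations*: Cambridge University Press.

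Pangallo, M., Sanders, J., Galla, T., and Farmer, J. D. (2017) "A taxonomy of learning dynamics in 2 × 2 games," INET Oxford Working Paper 2017-06. Revised version in *Games Econom. Behav.*, Vol. 132 (2022).

Sato, Y., Akiyama, E., and Farmer, J. D. (2002) "Chaos in learning a simple two-person game," *PNAS*, Vol. 99.

Takens, F. (1992) "Abundance of generic homoclinic tangencies in real-analytic families of diffeomorphisms," *Bol. Soc. Brasil. Mat.*, Vol. 22.

Ushiro, S. (1980) "Sur les liaisons-cols des systèmes dynamiques analytiques," *C. R. Acad. Sci. Paris*, Vol. 291.

van Strien, S. and Sparrow, C. (2011) "Fictitious play in 3 × 3 games: chaos and dithering behaviour," *Games Econom. Behav.*, Vol. 73.

Wang, Q. and Young, L.-S. (2001) "Strange attractors with one direction of instability," *Comm. Math. Phys.*, Vol. 218.

Young, L.-S. (2002) "What are SRB measures, and which dynamical systems have them?" *J. Stat. Phys.*, Vol. 108.

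Zaslavsky, G. M. and Filonenko, N. N. (1968) "Stochastic instability of trapped particles and conditions of applicability of the quasi-linear approximation," *Soviet Physics JETP*, Vol. 27.

## A Proof of Proposition 1

Put $\lambda=1-\alpha$, $\rho=\tilde\beta/(\beta\kappa)=1+O(\alpha)$ and $(z_0,z_1,z_2,z_3)=(y,x,-y,-x)$. Then $z_{j+2}=-z_j$, and (1) becomes

$$z_j(t+1)=\lambda z_j(t)+\rho\big[v_j-(v_j+v_{j+2})\,\sigma(z_{j+1}(t))\big]. \tag{5}$$

The function $\ell(s)=(1-\lambda^s)/\alpha$ satisfies $\ell(s+1)=\lambda\ell(s)+1$ and

$$\ell(t+s)=\ell(t)+\lambda^t\ell(s),\qquad \ell(s)=s-\tfrac12\alpha s^2+O(1/E)\quad\text{for }s=O(E). \tag{6}$$

Let $m_j=\lfloor n_j/2\rfloor$, and let $\Psi_j(\theta,\theta')$ be the point with

$$z_j=\rho v_j\,\ell(m_j-\theta),\qquad z_{j+1}=\rho v_{j+1}\,\ell(m_j-n_j-\theta').$$

By (6), $\Psi_j$ is a chart on any bounded set when $E$ is large.

We follow one quarter turn. Start from $\Psi_{j-1}(\theta_{j-1},\theta_j)$ at time $t_-=m_{j-1}-n_{j-1}$, and stop at time $t_+=m_j$. We let $(\theta_{j-1},\theta_j,\mu)$ range over a thin complex neighbourhood of a compact set. All estimates are uniform there.

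Equation (5) gives exactly

$$z_{j-1}(t)=\rho v_{j-1}\ell(t+n_{j-1}-\theta_{j-1})-\rho(v_{j-1}+v_{j+1})\sum_{s=t_-}^{t-1}\lambda^{t-1-s}\sigma(z_j(s)). \tag{7}$$

As long as $\operatorname{Re}z_{j-1}\ge E/(4v_j)$, the term $\sigma(z_{j+1})=\sigma(-z_{j-1})$ is exponentially small in $E$. Hence

$$z_j(t)=\rho v_j\ell(t-\theta_j)+O(e^{-cE}). \tag{8}$$

By (6), $\operatorname{Re}z_j(s)=v_js+O(1)$, and $|\operatorname{Im}z_j(s)|<\pi/4$ if the neighbourhood is thin enough. So $\sigma(z_j(s))-\mathbf 1_{s\ge0}=O(e^{-c|s|})$. Substituting in (7),

$$z_{j-1}(t)=v_{j-1}(t+n_{j-1})-(v_{j-1}+v_{j+1})\max(t,0)+O(1).$$

The real part is at least $E/(2v_j)-O(1)$ on $[t_-,t_+]$. By induction on $t$, these estimates hold for the whole quarter turn. The maximum of $z_{j-1}$ is $E/v_j+O(1)$. This proves the last two assertions of the proposition.

For fixed $s$ we have $z_j(s)\to v_j(s-\theta_j)$. Also $\lambda^{O(E)}\to1$. By dominated convergence, the sum in (7) at $t=t_+$ equals $\ell(t_+)-S_j(\theta_j)+o(1)$.

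The final point is therefore $\Psi_j(\theta_j+o(1),\theta')$, where $\theta'$ is bounded and is determined by $z_{j+1}=-z_{j-1}$. By (6), this condition reads

$$\lambda^{t_+}\big[v_{j+1}\ell(-n_j-\theta')+v_{j-1}\ell(n_{j-1}-\theta_{j-1})\big]+(v_{j-1}+v_{j+1})S_j(\theta_j)=o(1).$$

Both $v_{j+1}n_j$ and $v_{j-1}n_{j-1}$ equal $E/v_j+o(1)$, and $\alpha n_j^2\to\mu/(v_jv_{j+1})^2$. So the bracket equals

$$-v_{j+1}\theta'-v_{j-1}\theta_{j-1}-(v_{j-1}+v_{j+1})\mu w_j+o(1).$$

Thus $\theta'=\theta_{j+1}+o(1)$, with $\theta_{j+1}$ given by (3). Four quarter turns take $n$ rounds, and we set $\Psi=\Psi_0$. Cauchy's estimates give convergence of all derivatives. ∎

## B Proof of Proposition 2

### B.1 The functions $S_j$

From the series,

$$S_j(\theta+1)=S_j(\theta)+1,\qquad S_j(\theta)+S_j(-\theta)=1,$$

and $S_j'>0$ on $\mathbb R$. Hence $S_j$ takes the values $0,\frac12,1$ at $-\frac12,0,\frac12$, and $S_j(\theta)>\theta$ on $\mathbb R$.

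The function $S_j$ is meromorphic, with period $i\pi/v_j$ and poles at $\mathbb Z+i\pi(\mathbb Z+\frac12)/v_j$. Its derivative is elliptic, so it has finitely many critical values modulo 1.

Each term of the series maps the strip $0<\operatorname{Im}\theta<\pi/(2v_j)$ into the upper half-plane, and is real or infinite on its boundary. The same is therefore true of $S_j$. By the two identities above, $\operatorname{Re}S_j=k+1$ on the line $\operatorname{Re}\theta=k+\frac12$, for $k\in\mathbb Z$.

**Lemma 1.** *Consider a path that starts on $\mathbb R$, then stays in the upper half-plane, and avoids the critical values of $S_j$. The real branch of $S_j^{-1}$ continues analytically along it, with values in the strip.*

*Proof.* The lifted path enters the strip because $S_j'>0$ on $\mathbb R$. Over a compact part of the original path, it cannot return to the boundary of the strip, approach a pole, or cross $\operatorname{Re}\theta=k+\frac12$ for large $|k|$. It stays in a compact set free of poles, so the continuation never stops. ∎

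### B.2 The separatrices never coincide

Ushiro (1980) proved the next lemma for entire maps. Our map has poles, and they provide the contradiction.

**Lemma 2.** *Let $G=G_\mu$ have a saddle fixed point with eigenvalues $\Lambda>1$ and $1/\Lambda$. Its stable and unstable manifolds have no arc in common. Consequently, every intersection has finite order and is isolated along the two curves.*

*Proof.* Near $0\in\mathbb C$, the manifolds have holomorphic parametrizations with

$$\varphi_u(\Lambda z)=G(\varphi_u(z)),\qquad \varphi_s(z/\Lambda)=G(\varphi_s(z)).$$

Extend them by these equations as long as no pole of any $S_j$ is met in (3). On a bounded set this takes finitely many steps, and each step excludes a discrete subset of the previous domain. We obtain injective immersions on open sets $\Omega_u,\Omega_s\supset\mathbb R$ with countable complements.

Suppose that there is a common arc. Let $\Omega\subset\Omega_u$ be the set of $z$ such that $\varphi_u$ near $z$, and $\varphi_s$ near some $\psi(z)\in\Omega_s$, parametrize the same curve. Then $\Omega$ is open and non-empty, and $\psi$ is holomorphic and injective.

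*Step 1: $\psi(z)=c/z$.* Suppose that $z_i\in\Omega$ tend to a point of $\Omega_u\setminus\Omega$. Then $\psi(z_i)$ cannot accumulate in $\Omega_s$, because two analytic arcs with a non-isolated intersection coincide. So all such cluster values lie in the countable set $\hat{\mathbb C}\setminus\Omega_s$.

We now argue as in Radó's theorem. Remove from $\Omega$ a small closed disc $\Delta$ with centre $z_*$. On the remainder, $\chi=1/(\psi-\psi(z_*))$ is bounded. Its cluster values at $\Omega_u\setminus\Omega$ lie in a bounded countable set $\{a_i\}$. The function $\sum_i2^{-i}\log|\chi-a_i|$, extended by $-\infty$ outside $\Omega$, is subharmonic on the connected set $\Omega_u\setminus\Delta$. It is not identically $-\infty$, since $\chi$ is an open map.

Hence $\hat{\mathbb C}\setminus\Omega$ is a closed polar set, and such sets are removable for bounded holomorphic functions. So $\psi$ is rational. It is injective on a dense open set, so it is a Möbius map. The relation $\psi(\Lambda z)=\psi(z)/\Lambda$ forces $\psi(z)=c/z$. In particular, $\varphi_u(z)=\varphi_s(c/z)$ is bounded for large $|z|$.

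*Step 2: no pole is met.* Let $\theta_j(z)$ solve (3) with $(\theta_0,\theta_1)=\varphi_u(z)$, so that $\theta_{j+4}(z)=\theta_j(\Lambda z)$. Suppose that $z_0\notin\Omega_u$. At the first index $j$ where a pole is met, $\theta_{j-1}$ and $\theta_j$ are holomorphic near $z_0$, $\theta_j$ is non-constant, and $\theta_j(z_0)$ is a pole of $S_j$.

By (3), $\theta_{j+1}$ has a pole at $z_0$. It takes all large values nearby, and these include poles of $S_{j+1}$. So the same situation occurs with index $j+1$ at points arbitrarily close to $z_0$. By induction, every later $\theta_k$ has poles arbitrarily close to $z_0$. But by Step 1, $\theta_{4k}(z)=\theta_0(\Lambda^kz)$ is bounded near $z_0\neq0$ for large $k$. This is a contradiction.

Thus $\varphi_u$ is entire and bounded, hence constant, which is absurd. ∎

### B.3 A saddle-centre bifurcation

A fixed point of $G_\mu$ is a 4-periodic solution of (3). For such a solution, the left side of (3) has the same value $M$ for $j=0$ and $j=2$, and the same value $M'$ for $j=1$ and $j=3$. The equations reduce to

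$$M'=P_\mu(M):=\frac{v_0S_0^{-1}(M+\mu w_0)+v_2S_2^{-1}(M+\mu w_2)}{v_0+v_2},\qquad M=Q_\mu(M'),$$

where $Q_\mu$ is defined in the same way with indices 1 and 3. Fixed points thus correspond to zeros of

$$R(M,\mu)=Q_\mu(P_\mu(M))-M.$$

The function $R$ is 1-periodic in $M$, has $\partial_\mu R>0$, and tends to $+\infty$ with $\mu$. Since $S_j(\theta)>\theta$, we have $R(\cdot,0)<0$. So there is $\mu_1>0$ with $\min_MR(M,\mu_1)=0$.

We claim that $R(\cdot,\mu_1)\not\equiv0$. By Lemma 1, $P_{\mu_1}$ extends to some vertical half-strip above a real interval, and maps it into the upper half-plane. For all but countably many vertical rays in this half-strip, the image avoids the critical values relevant to $Q_{\mu_1}$. Along such a ray, Lemma 1 continues $Q_{\mu_1}\circ P_{\mu_1}$ with bounded imaginary part. So this map is not the identity.

Hence $R(\cdot,\mu_1)$ has a zero $M_1$ of finite even order $m$. Put $\nu=\mu_1-\mu$. The nearby fixed points form a regular curve $\nu\sim c(M-M_1)^m$ with $c>0$.

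The same elimination applies to the linearized equations. At this point, the derivative of $(\theta,\mu)\mapsto G_\mu(\theta)-\theta$ therefore has a one-dimensional kernel, contained in $\{d\mu=0\}$. Since $\det DG=1$, the matrix $DG$ is a non-trivial Jordan block with eigenvalue 1.

Choose linear coordinates in which $DG(\xi,\zeta)=(\xi+\zeta,\zeta)$, and then replace $\zeta$ by $\xi\circ G_\mu-\xi$. The map becomes

$$(\xi,\zeta)\mapsto(\xi+\zeta,\ \zeta+f(\xi,\zeta,\nu)).$$

The description of the kernel gives $f_\nu(0)\ne0$, and the description of the fixed points gives

$$f(\xi,0,\nu)=f_0(\xi,\nu)\,\big(c\,\xi^m(1+O(\xi))-\nu\big),\qquad f_0(0,0)\ne0,\quad c>0.$$

An analytic area form is preserved, so on $\zeta=0$ the determinant $1+f_\zeta-f_\xi$ equals $1+O(f)$. Hence $f_\zeta(\xi,0,\nu)=O(|\xi|^{m-1}+|\nu|)$.

For $\nu>0$, define $h$, $\varepsilon$, $U$ and $W$ by

$$\nu=ch^m,\qquad\varepsilon^2=c|f_0(0,0)|h^{m-1},\qquad(\xi,\zeta)=\pm(hU,\ h\varepsilon W),$$

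where the sign is that of $f_0(0,0)$. As $\nu\downarrow0$, uniformly on bounded complex sets,

$$G_\mu(U,W)=(U,W)+\varepsilon\big[(W,\ U^m-1)+o(1)\big]. \tag{9}$$

The flow $\dot U=W$, $\dot W=U^m-1$ has a centre at $(-1,0)$ and a saddle at $(1,0)$. The saddle has a homoclinic loop $\Gamma(t)$, which crosses $W=0$ transversally at $\Gamma(0)$. By (9), $G_\mu$ has nearby fixed points with eigenvalues $1+\varepsilon(\pm i\sqrt m+o(1))$ and $1+\varepsilon(\pm\sqrt m+o(1))$. These are the two branches in Proposition 2. We take $J=(\mu_1-\nu_0,\mu_1)$ with $\nu_0$ small.

The iterate $G_\mu^{\lceil1/\varepsilon\rceil}$ converges near the loop, with all derivatives, to the time-one map of the flow. This has two consequences.

*Separatrices* (cf. Fontich and Simó, 1990). Parametrize the branches that follow the loop by $\gamma^u(s)=\varphi_u(c_u\Lambda^s)$ and $\gamma^s(r)=\varphi_s(c_s\Lambda^{-r})$, for $s,r\in\mathbb R$. Then $G_\mu$ adds 1 to each parameter. Choose $c_u,c_s$ so that parameter 0 is the first passage through $W=0$ near $\Gamma(0)$. The curves depend analytically on $\mu\in J$. They are also linearizing parametrizations for $G_\mu^{\lceil1/\varepsilon\rceil}$, so

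$$\gamma^u(t/\varepsilon)\to\Gamma(t)\quad(t\le T),\qquad\gamma^s(t/\varepsilon)\to\Gamma(t)\quad(t\ge-T) \tag{10}$$

in $C^1$, for every $T$.

*Normal form.* By Moser (1956), there are coordinates near the saddle, analytic and locally analytic in $\mu$, in which

$$G_\mu(X,Y)=(X/L,\ YL),\qquad\log L=\log\Lambda+b\,XY+O((XY)^2). \tag{11}$$

We arrange that $\gamma^s$ ends on the positive $X$-axis and $\gamma^u$ starts on the positive $Y$-axis.

We claim that $b\neq0$ on $J$. The resonant cubic coefficient depends continuously on the 3-jet, its vanishing does not depend on the coordinates, and passing to an iterate multiplies it by an integer. So it suffices to check the flow. For $\ddot u=a_1u+a_2u^2+a_3u^3+\cdots$, the classical formula for the anharmonic oscillator shows that the coefficient is a non-zero multiple of $9a_1a_3-10a_2^2$. Here $a_i=\binom mi$, and

$$9a_1a_3-10a_2^2=-\tfrac12m^2(m-1)(2m+1)\ne0.$$

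### B.4 Homoclinic points

A *homoclinic point* now means a pair $(s,r)$ with $\gamma^u(s)=\gamma^s(r)$. Its *lag* is $s-r$, which is constant along its orbit. A *crossing* is a homoclinic point of odd order. Part (c) below is a classical argument (cf. Churchill and Rod, 1980).

**Lemma 3.** *If $\nu_0$ is small, then for every $\mu\in J$:*

*(a) every lag has absolute value less than $1$ or greater than $1/\varepsilon$;*

*(b) there is a crossing with lag less than $1$ in absolute value;*

*(c) there is a transverse homoclinic point with lag greater than $1/\varepsilon$ in absolute value.*

*Proof.* (a) We may assume $r\in[0,1)$. If $|s-r|\le1/\varepsilon$, then (10) and the injectivity of $\Gamma$ give $\varepsilon s=o(1)$. The $W$-coordinates of $\gamma^u(s)$ and $\gamma^s(r)$ are then $(c+o(1))\varepsilon s$ and $(c+o(1))\varepsilon r$, with the same $c\neq 0$. So $s-r=o(1)$.

(b) For $|s|,|r|\le3$, both curves are graphs over $W$. Let $\Sigma$ be the horizontal segment from $\gamma^u(0)$ to $\gamma^s(0)$. The closed curve formed by $\gamma^u(-\infty,0]$, $\Sigma$ and $\gamma^s[0,\infty)$ encloses the same signed invariant area as its image. So the region bounded by $\gamma^u[0,1]$, $\gamma^s[0,1]$, $\Sigma$ and the nearly horizontal arc $G_\mu(\Sigma)$ has signed area zero. By Lemma 2 the graphs do not coincide, so they cross. Now apply (a).

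(c) Iterating this crossing forwards gives an arc of $\gamma^u$ that leaves the positive $X$-axis into the positive quadrant. Iterating it backwards gives an arc of $\gamma^s$ that leaves the positive $Y$-axis into that quadrant. Parametrize both arcs by $I=XY$, and write them as $\log X=g_1(I)$ and $\log Y=g_2(I)$. The contact has finite order, so $g_1$ and $g_2$ are Puiseux series, and $Ig_i'(I)\to0$ as $I\to0$.

By (11), $G_\mu^k$ sends the point $I$ of the first arc to the second arc exactly when

$$\log I+k\log L(I)-g_1(I)-g_2(I)=0.$$

For large $k$ this has a root $I_k\asymp\Lambda^{-k}$. The root is simple, because $I$ times the derivative of the left side tends to 1. A homoclinic orbit takes only finitely many values of $XY$, so we obtain infinitely many transverse orbits. By Lemma 2 and compactness, only finitely many orbits have lag in $[-1,1]$. Now apply (a). ∎

### B.5 A tangency must occur

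Given a homoclinic point at $\mu_0$, iterate it to a point $(X_0,0)$ in the chart (11). Let $\Phi(s,\mu)$ be the $Y$-coordinate of the corresponding arc of $\gamma^u$. This function is analytic, and its zeros are homoclinic points.

- The point is *active* if $\Phi(\cdot,\mu_0)$ takes positive values arbitrarily near it. Crossings are active.
- At a point of even order, $\Phi(\cdot,\mu_0)$ has a strict minimum or maximum equal to 0. The point is an *opening tangency* if the corresponding minimum or maximum of $\Phi(\cdot,\mu)$, over a small fixed interval, is positive for some $\mu$ arbitrarily close to $\mu_0$.

**Lemma 4.** *There is an opening tangency at some $\mu\in J$.*

*Proof.* Suppose that there is none.

*A limit of active points is active.* Otherwise the limit is a strict maximum of $\Phi$. Nearby active points make the maximum positive, so the limit is an opening tangency.

*An active point continues locally as a continuous path of active points.* Take a small interval in which it is the only zero of $\Phi(\cdot,\mu_0)$. Then $\Phi$ is positive at one endpoint, say the right one. For $\mu$ near $\mu_0$, the function $\Phi(\cdot,\mu)$ must have a zero in the interval, since otherwise the point is a minimum and an opening tangency. The largest zero is active. It is continuous for $\mu$ near $\mu_0$, by Weierstrass preparation and Puiseux's theorem.

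*The path continues up to $\mu_1$.* Since both curves are injective, any two homoclinic points at the same $\mu$ satisfy:

$$\text{if }s-s'\text{ or }r-r'\text{ is an integer, then }s-s'=r-r'. \tag{12}$$

Suppose that a maximal path is defined on $[\mu_a,\mu_b)$ with $\mu_b<\mu_1$. By Lemma 3(c), there is a transverse point $(s',r')$, which depends continuously on $\mu$ near $\mu_b$. The set of $\mu$ at which $(s,r)$ lies on its orbit is closed, and it is open by transversality. So near $\mu_b$ this happens always or never. In the second case, (12) shows that $s-s'$ and $r-r'$ avoid the integers. In both cases $(s,r)$ stays bounded.

The limit set of $(s,r)$ as $\mu\uparrow\mu_b$ is connected and consists of isolated points, so it is a single point. That point is active, and the path continues, contradicting maximality.

Now continue the points in Lemma 3(b) and (c) up to $\mu_1$. By continuity and Lemma 3(a), the first lag stays below 1 in absolute value, and the second stays above $1/\varepsilon$. The lags are never equal, so by (12) the differences $s-s'$ and $r-r'$ avoid the integers and remain bounded. The second lag is then bounded. But $1/\varepsilon\to\infty$ as $\mu\uparrow\mu_1$, a contradiction. ∎

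### B.6 Making the tangency generic

Takens (1992) obtained generic tangencies near degenerate ones when the ratio of the logarithms of the eigenvalues varies. That ratio is constant for area-preserving maps, and we use $b\ne0$ instead.

**Lemma 5.** *Arbitrarily near the parameter of an opening tangency, there is a tangency of even order and non-zero speed. If the original tangency has non-zero speed and order $d\ge4$, the new one can be chosen to have order less than $d$.*

*Proof.* Write the arc of $\gamma^u$ as a graph $Y=\Phi(X,\mu)$ near $(X_0,\mu_0)$. By Lemma 3(c), an arc $Y=g(X,\mu)$ of $\gamma^s$ crosses the positive $Y$-axis transversally. Near $X_0$, its $k$th preimage is a graph $Y=e_k(X,\mu)>0$, defined by

$$\log Y+k\log L(XY,\mu)=\log g\big(XL(XY,\mu)^{-k},\mu\big).$$

On a fixed complex neighbourhood, the solution is $e_k=g(0,\mu)\Lambda(\mu)^{-k}(1+o(1))$. Cauchy's estimates and implicit differentiation give

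$$\partial_X^ie_k=O(e_k),\qquad\partial_\mu e_k=O(ke_k),\qquad\partial_Xe_k=-b\,k\,e_k^2\,(1+o(1)). \tag{13}$$

For the last formula, the $X$-derivative of the left side is $(1+o(1))Y_X/Y+kbY(1+o(1))$, while that of the right side is $O(Y)$.

The relevant extremum of $\Phi-e_k$ is negative at $\mu_0$. At any nearby $\mu$ where the extremum of $\Phi$ is positive, it is positive for large $k$. So it vanishes at parameters $\mu_k\to\mu_0$, and is attained at points $X_k\to X_0$. These are tangencies of even order, finite by Lemma 2. Write $e=e_k(X_k,\mu_k)$, which decays exponentially in $k$.

*Speed.* The Łojasiewicz gradient inequality gives $|\nabla\Phi|\ge c|\Phi|^\vartheta$ near $(X_0,\mu_0)$, for some $\vartheta<1$. At the new tangency, $\Phi=e$ and $\Phi_X=O(ke^2)$. Hence $|\Phi_\mu|\ge c'e^\vartheta$, which is much larger than $ke$. By (13), $\partial_\mu(\Phi-e_k)\ne0$.

*Order.* Suppose that $\Phi_\mu(X_0,\mu_0)\ne0$ and $d\ge4$. For large $k$ the new order is at most $d$. Suppose that it equals $d$ along a subsequence, and put $\Delta X=X_k-X_0$ and $\Delta\mu=\mu_k-\mu_0$.

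The equation $\partial_X^{d-1}(\Phi-e_k)=0$ gives $\Delta X=O(|\Delta\mu|+e)$. The equation $\Phi=e$ then gives $|\Delta\mu|\asymp e$. Since $d-1\ge2$,

$$\Phi_X(X_k,\mu_k)=\Phi_{X\mu}(X_0,\mu_0)\,\Delta\mu+O(e^2).$$

This is of exact order $e$ if $\Phi_{X\mu}(X_0,\mu_0)\ne0$, and is $O(e^2)$ otherwise. But it must equal $\partial_Xe_k$, which is of exact order $ke^2$ because $b\ne0$. Both cases are impossible. ∎

A tangency of even order and non-zero speed is opening. Starting from Lemma 4 and applying Lemma 5 finitely many times, we reach a generic tangency in $J$. This proves Proposition 2. ∎

## C Proof of Theorem 1

**Robust tangencies.** We first apply Newhouse's argument to (R2), as in Palis and Takens (1993, Chapter 6) and Duarte (2000). Near the tangency of $H_{a_0}$, the stable and unstable leaves of the horseshoe extend to $C^1$ foliations that are tangent along a curve. The leaves cut two Cantor sets on this curve, and small initial pieces of them satisfy (4). Both accumulate on their common endpoint from the same side. So neither lies in a complementary interval of the other.

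These conditions persist under small $C^2$ perturbations, whether or not area is preserved. Hence, for every family sufficiently close to $H_a$ and every $a$ in a fixed interval around $a_0$, some stable leaf is tangent to some unstable leaf. The leaves and their dependence on $a$ are close to those of the original tangency, so the contact has order two and non-zero speed. The manifolds of $P$ accumulate on all leaves. An arbitrarily small change of $a$ therefore gives a generic tangency of $P$.

By Proposition 2 and (R1), one fixed rescaled iterate of $G_\mu$ is as close to $H_a$ as this argument requires. We obtain a compact interval $I\subset J$ and a compact set $K\subset\mathbb R^2$ with the following property. Every smooth family close enough to $G_\mu$ near $K\times I$, with finitely many derivatives, has a periodic saddle in $K$ with generic tangencies for a dense set of $\mu\in I$. This saddle is the continuation of a saddle of $G_\mu$.

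**Covering an interval of $\alpha$.** By Proposition 1, there is $\eta>0$ such that this applies to $\Psi^{-1}F^n_{\mu/E^2}\Psi$ for all large $\eta$-admissible $E$. The admissible values of $E$ are the return times of a linear flow on a torus to a neighbourhood of the origin, so they have bounded gaps. The intervals $E^{-2}\operatorname{int}I$ therefore cover an interval $(0,\alpha_0)$. Generic tangencies of $F_\alpha$ occur for a dense set of $\alpha$ in it.

**The hypotheses of (R3).** Along the orbits considered, $\max(|x|,|y|)\ge cE$. By (2),

$$0<\det DF_\alpha\le(1-\mu/E^2)^2+O(e^{-2cE})<1 \tag{14}$$

for large $E$. So the saddle has $|\lambda_s\lambda_u|<1$. Its eigenvalues approach those of a saddle of $G_\mu$, uniformly on $I$, as $E\to\infty$ and $\eta\to0$. The ratio $\log|\lambda_u|/\log|1/\lambda_s|$ is thus less than 1 and arbitrarily close to 1. This excludes all resonances up to any prescribed order, provided that $\eta$ and $\alpha_0$ are small enough.

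**Parts (i) and (ii).** Part (i) follows from (R3) and the density of generic tangencies. For each $k$, the set of $\alpha\in(0,\alpha_0)$ with a stable cycle of period greater than $k$ is open, and it is dense by (R3). The intersection of these sets over $k$ is residual, which proves (ii).

**Part (iii).** For $\mu\in I$, the map $G_\mu$ has a fixed point with non-real eigenvalues. By Proposition 1, so does $\Psi^{-1}F^n_\alpha\Psi$, after decreasing $\eta$ and $\alpha_0$ if necessary. The eigenvalues are conjugate, and their product is less than 1 by (14). This gives a stable cycle of $F_\alpha$ on which the largest value of $x$ is $E/v_2+O(1)$.

For fixed $\alpha$, the condition $\alpha E^2\in I$ defines an interval of $E$ of length proportional to $\alpha^{-1/2}$. It contains at least $c\alpha^{-1/2}$ admissible values separated by a large constant. The corresponding cycles are distinct. ∎

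## D Proof of Theorem 2

All constants below are independent of small $\alpha$. Let $N_0$ bound the payoff terms in (1).

**Near a pure equilibrium.** Label the equilibrium $(1,1)$, so that $A+B>0$ and $C+D>0$. There are $R,c>0$ such that each player's payoff term is at least $c$ whenever the opponent's coordinate is at least $R$. For small $\alpha$, the quadrant $\{x,y\ge R\}$ is invariant, and its orbits enter the invariant convex set $\{x,y\ge c/(2\alpha)\}$. There $\|DF_\alpha\|_\infty\le1-\alpha+O(e^{-c/\alpha})<1$. So the whole quadrant converges to one attracting fixed point, whose mixed strategies tend to the equilibrium as $\alpha\to0$.

**Dominance-solvable games.** Say that Row's strategy 1 is dominant and that Column's best response to it is 1. Row's payoff term is then bounded below by a positive constant, so eventually $x\ge R$ forever. After that, eventually $y\ge R$ as well.

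**(Anti)coordination games.** Relabel the strategies so that $A>|B|$ and $C>|D|$. The two quadrants $\{\pm x,\pm y\ge R\}$ converge to the two fixed points. Let $Z$ be the set of points whose orbits never enter them.

Suppose that $x\ge R'$ and $y\ge-R$. While $x\ge R$ and $y\le R$, the coordinate $y$ gains at least $c/2$ per round. So $y$ reaches $R$ within a bounded number of rounds. If $R'\ge N_0$ is large enough, $x$ stays above $R$ during that time, and the point is not in $Z$. The same argument applies to the three symmetric regions.

A point of $Z$ with $\max(|x|,|y|)\ge R'$ therefore has coordinates of opposite signs, both larger than $R$ in absolute value. At the next round, each coordinate either decreases in absolute value by at least $c$ or has absolute value at most $N_0$. Hence every orbit in $Z$ eventually stays in the square $\max(|x|,|y|)\le R'+N_0$.

The matrix $DF_\alpha$ has positive entries. On this square its column sums are at least

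$$1-\alpha+\tilde\beta\min(A,C)\,\mathrm{sech}^2(R'+N_0),$$

which exceeds 1 for small $\alpha$. Two distinct points of $Z$ that are ordered coordinatewise would remain ordered and would separate exponentially inside the square, which is impossible. So every line of slope 1 meets $Z$ in at most one point, and $Z$ has zero area by Fubini's theorem. ∎
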